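\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\balpha}{\boldsymbol \alpha}
\newcommand{\bbeta}{\boldsymbol \beta}
\newcommand{\Imin}{I_{\min}}
\newcommand{\Jmin}{J_{\min}}
\newcommand{\Jmax}{J_{\max}}

\begin{document}

\title{\bf A Short Proof of Consistency for $\ell_0$-Penalized\\ Change-Point Detection in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Prokhorov, Radchenko, Semenov and Skrobotov that $\ell_0$-penalized least squares recovers the number of breaks, the break dates and the coefficients of a time series regression. Overwriting the estimate with the truth on one regime shows that the regime is cut into at most three pieces and that the longest piece is fitted accurately. This single comparison supplies both the lower bound on the number of breaks and the uniform accuracy of the coefficients. The only results used without proof are a covariance inequality and two Bernstein inequalities for mixing sequences. We cover the polynomial moment condition and the exponential moment condition with any finite index. At the infinite index, where the original assumptions need interpretation, we show that their natural reading makes the statement false, and we prove a corrected version.
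\end{abstract}

\section{Introduction}

Least squares estimation of multiple structural breaks has been studied since at least \citet{yao} and \citet{yaoau}, and was developed for time series regression by \citet{bp}. Charging a fixed price for each break lets one estimate the number of breaks together with their dates \citep[see, e.g.,][]{lm,boysen}. \citet{prss} compute this $\ell_0$-penalized estimator by mixed integer optimization. Their main theorem establishes its consistency for strongly mixing data, with possibly heavy tails, shrinking jumps and a growing number of breaks.

Their proof has five stages. A comparison with the true coefficients bounds the number of estimated breaks from above. An argument by contradiction finds an estimated break near every true one. A second global comparison shows that the coefficients are uniformly accurate, and a second contradiction sharpens the dates. The rate for the coefficients is then obtained by inspecting the proof of a theorem of \citet{qs} on the group fused LASSO. Four uniform probability bounds are taken from the same source.

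Related results are available in other settings. For a mean observed in independent sub-Gaussian noise, \citet{wyr} obtain nearly optimal rates by separating cases according to the number of true breaks in an estimated segment. \citet{xwzy} study high-dimensional regression under temporal dependence. \citet{zef} reduce consistency to conditions on stretches of data with at most one change. Closest to our main step, \citet[Section~4.2.1 of the arXiv version]{vflr} observe in the mean model that a true segment contains at most two estimated change-points.

In this paper we use one inequality both to count the pieces of a true regime and to bound the loss on each of them. The longest piece must then carry an accurate coefficient vector. Neighboring regimes therefore carry different vectors, and a break has to lie between them. This replaces the second and third stages above, and no preliminary location of the breaks is needed. The opening comparison and the final shift of a break date are classical, and we keep them from \citet{prss}. All three comparisons fit into one short deterministic lemma. We obtain the coefficient rate directly from the normal equations, and we replace the four imported bounds with one, which we prove.

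The paper is organized as follows. Section~\ref{sec:model} defines the estimator, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:conclude} concludes. Appendix~A lists the conditions on the data and Appendix~B contains the whole proof. Appendix~C, which the proof does not use, treats the infinite moment index.

\section{Methodology}\label{sec:model}

The observations satisfy
\[
y_t={\bbeta_t^*}^{\top}x_t+u_t,\qquad t=1,\dots,T,
\]
where $x_t\in\mathbb R^p$ and $p$ is fixed. There are $m^*\ge1$ break dates $T_1^*<\dots<T^*_{m^*}$, and we put $T_0^*=1$ and $T^*_{m^*+1}=T+1$. On the $j$th \emph{regime} $R_j=[T^*_{j-1},T^*_j)$ we have $\bbeta^*_t=\balpha^*_j$. These quantities are nonrandom and may depend on $T$. An interval always means a nonempty set $C$ of consecutive integers in $[1,T]$, and $|C|$ is its size.

For a penalty $\lambda=\lambda_T>0$, let $\widehat{\bbeta}$ be any minimizer of
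\begin{equation}\label{obj}
\sum_{t=1}^{T}(y_t-\bbeta_t^{\top}x_t)^2+\lambda\sum_{t=2}^{T}\mathbf 1\{\bbeta_t\ne\bbeta_{t-1}\}.
\end{equation}
One exists, because \eqref{obj} reduces to a least squares problem on each of finitely many partitions. Its number of breaks, break dates, regimes and successive values are denoted by $\widehat m$, $\widehat T_j$, $\widehat R_j$ and $\widehat{\balpha}_j$.

\section{Asymptotic properties}\label{sec:theory}

Write $I^*_j=|R_j|$ and $\Imin=\min_jI_j^*$, and let $\Jmin$ and $\Jmax$ be the smallest and largest of the jump sizes $\|\balpha^*_{j+1}-\balpha^*_j\|$. Assumptions A1 and A2, given in Appendix~A, require geometric mixing, moment bounds and a well-conditioned design on intervals of length at least $T\delta_T$. Put $c_\delta=6$ under the polynomial moment condition A1(ii.a), and $c_\delta=1$ under the exponential moment condition A1(ii.b). The remaining assumption of \citet{prss} concerns the breaks.

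\medskip
\noindent\textbf{Assumption A3}.
\begin{enumerate}
\item[(i)] $\Jmax=O(1)$ and $T\delta_T\Jmin^2/(\log T)^{c_\delta}\to\infty$.
\item[(ii)] $T\delta_T=O(\Imin^{1/2})$ and $T^{1/2}m^*/(\Imin\Jmin^2)\to0$.
\end{enumerate}

\begin{theorem}[\citealp{prss}, Theorem~1]\label{main}
Let Assumptions A1--A3 hold, and let $\lambda/(m^*T\delta_T)\to\infty$ and $\lambda/(\Imin\Jmin^2)\to0$. Then, as $T\to\infty$,
\begin{enumerate}
\item $P(\widehat m=m^*)\to1$;
\item $P\big(\max_{1\le j\le m^*}|\widehat T_j-T_j^*|\le T\delta_T\big)\to1$;
\item $\widehat{\balpha}_j-\balpha_j^*=O_p\big([I_j^*]^{-1/2}\big)$ for each $j=1,\dots,m^*+1$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix B.

\begin{remark}
Our proof never uses the second condition in A3(ii), and it uses the first only for Claim~3.
\end{remark}

\begin{remark}
Condition A1(ii.b) has an index $\gamma\in(0,\infty)$ and comes with the requirement $T\delta_T\ge c_v(\log T)^{(2+\gamma)/\gamma}$. Bounded data satisfy A1(ii.b) for every such $\gamma$, so for them Theorem~\ref{main} allows any exponent above~1. The original assumptions also admit $\gamma=\infty$, meaning bounded data, where the exponent is undefined. If it is read as its limit~1, the statement is false, so this reading has to be excluded. Appendix~C gives a counterexample and proves the theorem for $\gamma=\infty$ when $T\delta_T\ge c_v\log T\,(\log\log T)^4$.
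\end{remark}

\section{Conclusion}\label{sec:conclude}

The number and dates of the breaks are recovered because the estimator beats three competitors: the truth, its own copy with one regime corrected, and its own copy with one date corrected. The distribution of the data enters these comparisons only through one uniform bound on sample second moments. The same argument therefore applies under any other dependence condition that delivers this bound.

\section*{Appendices}

\subsection*{Appendix A: Theoretical assumptions}

These conditions are due to \citet{qs}, in the form used by \citet{prss}.

\medskip
\noindent\textbf{Assumption A1}.
\begin{enumerate}
\item[(i)] $E(x_tu_t)=0$ for all $t$, and the strong mixing coefficients of $\{(x_t,u_t)\}$ obey $\alpha(\tau)\le c_\alpha\rho^\tau$, where $c_\alpha>0$ and $0<\rho<1$.
\item[(ii)] One of the following holds.
\begin{enumerate}
\item[(a)] For some $q>1$, $E\|x_t\|^{4q}$ and $E|u_t|^{4q}$ are bounded in $t$.
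\item[(b)] For some $c_0>0$ and $\gamma\in(0,\infty)$, the expectations of $\exp(c_0\|x_t\|^{2\gamma})$, $\exp(c_0\|x_tu_t\|^{\gamma})$ and $\exp(c_0|u_t|^{2\gamma})$ are bounded in $t$.
\end{enumerate}
\end{enumerate}

\noindent\textbf{Assumption A2}. There are positive constants $\underline c$, $\overline c$, $c_v$ and a positive sequence $\delta_T\downarrow0$ with the following properties.
\begin{enumerate}
\item[(i)] If $|C|\ge T\delta_T$, the eigenvalues of $|C|^{-1}\sum_{t\in C}E(x_tx_t^\top)$ lie in $[\underline c,\overline c]$.
\item[(ii)] $T\delta_T\ge c_vT^{1/q}$ under A1(ii.a), and $T\delta_T\ge c_v(\log T)^{(2+\gamma)/\gamma}$ under A1(ii.b).
\end{enumerate}

\subsection*{Appendix B: Proof of Theorem~\ref{main}}

\textbf{Preliminaries}

\medskip
Write $I=\Imin$, $J=\Jmin$ and $h=\lceil T\delta_T\rceil$. The excess loss caused by a coefficient error $d\in\mathbb R^p$ on an interval $C$ is
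\[
e_C(d)=\sum_{t\in C}\big[(u_t-d^\top x_t)^2-u_t^2\big].
\]
The first lemma involves no probability.

\begin{lemma}\label{det}
Let $0<r\le J/2$. Suppose that for all intervals $C$ and all $d,d'\in\mathbb R^p$,
\begin{enumerate}
\item[\rm(E1)] $e_C(d)>-\lambda/(2m^*+2)$;
\item[\rm(E2)] $e_C(d)>2\lambda$ whenever $|C|\ge I/3$ and $\|d\|\ge r$;
\item[\rm(E3)] $e_C(d')>e_C(d)$ whenever $|C|\ge h$, $\|d\|<r$ and $\|d'\|\ge J/2$.
\end{enumerate}
Then every minimizer of \eqref{obj} has $\widehat m=m^*$ and $\max_j|\widehat T_j-T_j^*|<h$.
\end{lemma}

\begin{proof}
The true and estimated breaks together cut the sample into at most $\widehat m+m^*+1$ \emph{cells}. On a cell $C$ the error $\widehat{\bbeta}_t-\bbeta_t^*$ is constant; let $\widehat e_C$ be its excess loss. The minimum of \eqref{obj} is then $\sum_tu_t^2+\sum_C\widehat e_C+\lambda\widehat m$.

\emph{Step 1: correct everything.} If $\widehat m>m^*$, the number of cells is at most $(2m^*+2)(\widehat m-m^*)$. By (E1), $\sum_C\widehat e_C>-\lambda(\widehat m-m^*)$, so $\bbeta^*$ beats $\widehat{\bbeta}$. Hence $\widehat m\le m^*$.

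\emph{Step 2: correct one regime.} Let $R_j$ consist of $k$ cells. Overwriting $\widehat{\bbeta}$ with $\balpha_j^*$ on $R_j$ makes the excess loss there zero, deletes $k-1$ breaks and creates at most two. Optimality gives
\begin{equation}\label{key}
\sum_{C\subseteq R_j}(\widehat e_C+\lambda)\le3\lambda .
\end{equation}
Every term exceeds $3\lambda/4$, by (E1) and $m^*\ge1$. Thus $k\le3$, and $\widehat e_C\le2\lambda$ for each cell. A longest cell $C_j$ of $R_j$ has size at least $I/3$, so by (E2) the value $a_j$ of $\widehat{\bbeta}$ on $C_j$ satisfies
\[
\|a_j-\balpha_j^*\|<r\le J/2 .
\]
In particular $a_j\ne a_{j+1}$, so $\widehat{\bbeta}$ has a break between $C_j$ and $C_{j+1}$ for each $j=1,\dots,m^*$. By Step~1 it has no other breaks. Hence $\widehat m=m^*$ and $\widehat{\balpha}_j=a_j$, and both $\widehat T_j$ and $T_j^*$ lie in $(\max C_j,\min C_{j+1}]$.

\emph{Step 3: correct one date.} Moving the break at $\widehat T_j$ to $T_j^*$ leaves the penalty unchanged. On the $|\widehat T_j-T_j^*|$ observations passed over, it replaces the neighboring regime's vector $a_{j+1}$ or $a_j$ with their own regime's vector. An error of norm greater than $J-r\ge J/2$ thus becomes one of norm less than $r$. By (E3) and optimality, $|\widehat T_j-T_j^*|<h$.
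\end{proof}

To verify (E1)--(E3) we use three standard inequalities. Let $\{z_t\}$ be real and centered, with mixing coefficients at most $c_\alpha\rho^\tau$, and let $S_C=\sum_{t\in C}z_t$ with $n=|C|\ge4$. Stationarity is not required.

\begin{enumerate}
\item[(P1)] \citep{davydov}. For $q>1$ and $s\neq t$,
\[
|\mathrm{Cov}(z_s,z_t)|\le12\,\alpha(|s-t|)^{1-1/q}\|z_s\|_{2q}\|z_t\|_{2q}.
\]
Hence $V=\sup_s\sum_t|\mathrm{Cov}(z_s,z_t)|$ is bounded in terms of $c_\alpha$, $\rho$, $q$ and $\sup_tE|z_t|^{2q}$.

\item[(P2)] \citep[Theorem~2]{mpr09}. If $|z_t|\le M$ for all $t$, then for $y>0$ and some $c=c(c_\alpha,\rho)>0$,
\[
P(|S_C|\ge y)\le2\exp\Big(-\frac{cy^2}{nV+M^2+yM(\log n)^2}\Big).
\]

\item[(P3)] \citep[Theorem~1 and Remarks~1--3]{mpr11}. Suppose $\sup_tE\exp(c_1|z_t|^\gamma)\le B$ with $c_1>0$ and $0<\gamma<\infty$, and put $\kappa=\gamma/(1+\gamma)$. There are $c,y_0>0$, depending only on $c_\alpha,\rho,c_1,B,\gamma$, such that
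\[
P(|S_C|\ge y)\le n\exp(-cy^\kappa)+2\exp(-cy^2/n)\qquad\text{for }y\ge y_0.
\]
\end{enumerate}
Both papers write the mixing rate as $e^{-c'\tau}$, which is equivalent because $\alpha(\tau)\le1/4$. In (P3) we have bounded the inner exponential in the third term of the published inequality from below by one.

Let $w_t=(x_t^\top,u_t)^\top$ and, with the operator norm, define
\[
\xi=\max_{|C|\ge h}\,|C|^{-1/2}\Big\|\sum_{t\in C}\big(w_tw_t^\top-Ew_tw_t^\top\big)\Big\| .
\]
Bounds of the following kind appear in \citet[Lemmas~A.3 and~A.4]{qs}. The proof is the usual union bound with truncation.

\begin{lemma}\label{prob}
Under A1 and A2(ii), $\xi^2=O_p\big([\log T]^{c_\delta}\big)$.
\end{lemma}

\begin{proof}
It suffices to treat one entry $z_t$ of $w_tw_t^\top-Ew_tw_t^\top$. Put $L=\log T$. For a large constant $K$ and an interval of size $n\ge h$, put $y=K(nL^{c_\delta})^{1/2}$. There are at most $T^2$ intervals. Below, $c>0$ does not depend on $K$, $T$ or the interval.

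Under A1(ii.b), we have $y^2/n=K^2L$, and A2(ii) gives $y\ge Kc_v^{1/2}L^{1/\kappa}$. By (P3),
\[
P(|S_C|\ge y)\le Te^{-cK^\kappa L}+2e^{-cK^2L},
\]
which is $O(T^{-3})$ for large $K$. The union bound settles this case.

Under A1(ii.a), put $M=(Kh)^{1/2}$ and $\bar z_t=z_t\mathbf 1\{|z_t|\le M\}$. By A2(ii), the quantity $\eta=TM^{-2q}\sup_tE|z_t|^{2q}$ is $O(K^{-q})$ uniformly in $T$. Markov's inequality gives
\[
P(z_t\ne\bar z_t\text{ for some }t\le T)\le\eta,\qquad \sum_{t\le T}|E\bar z_t|\le\eta M,
\]
and $\eta M\le y$ for large $K$. The variables $\bar z_t-E\bar z_t$ are bounded by $2M\le2(Kn)^{1/2}$, and by (P1) their $V$ is bounded uniformly in $M$. So (P2) gives
\[
P\Big(\Big|\sum_{t\in C}(\bar z_t-E\bar z_t)\Big|\ge y\Big)
\le2\exp\Big(-\frac{cK^2nL^6}{nV+4Kn+2K^{3/2}nL^5}\Big)\le2T^{-3}
\]
for large $K$. Thus $|S_C|\le2y$ for all these intervals, outside an event of probability $\eta+2/T$. Since $\eta$ is arbitrarily small for large $K$, the lemma follows.
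\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}}

\begin{proof}
Lemma~\ref{prob}, A3(i) and the conditions on $\lambda$ give
\begin{equation}\label{orders}
\xi^2=o_p(hJ^2),\qquad m^*h=o(\lambda),\qquad \lambda=o(IJ^2).
\end{equation}
As $J=O(1)$, it follows that $\xi^2=o_p(h)$ and $h=o(I)$. Put $a=\underline c/3$ and $b=\overline c+2a$. We work on the event $\xi\le ah^{1/2}$, whose probability tends to one.

Let $G_C=\sum_{t\in C}x_tx_t^\top$ and $s_C=\sum_{t\in C}x_tu_t$, so that $e_C(d)=d^\top G_Cd-2d^\top s_C$. If $|C|\ge h$, the eigenvalues of $G_C/|C|$ lie in $[2a,\overline c+a]$, and
\[
2|d^\top s_C|\le2\xi|C|^{1/2}\|d\|\le a|C|\|d\|^2+\xi^2/a .
\]
Therefore
\begin{equation}\label{long}
a|C|\|d\|^2-\xi^2/a\le e_C(d)\le b|C|\|d\|^2+\xi^2/a\qquad\text{for }|C|\ge h.
\end{equation}
Every shorter interval lies in one of size $h$, so taking traces in the definition of $\xi$ gives
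\begin{equation}\label{short}
\nu:=\max_{|C|\le h}\sum_{t\in C}\|w_t\|^2\le h\sup_tE\|w_t\|^2+(p+1)\xi h^{1/2}=O_p(h).
\end{equation}

\medskip
\noindent\textbf{Claims 1 and 2.} Take $r^2=aJ^2/(8b)$, so that $r\le J/2$. By \eqref{orders}--\eqref{short}, the following hold with probability tending to one, simultaneously for all $C,d,d'$ in the ranges specified in Lemma~\ref{det}:
\begin{align*}
\text{(E1)}&\qquad e_C(d)\ge-\max(\nu,\xi^2/a)>-\lambda/(2m^*+2),\\
\text{(E2)}&\qquad e_C(d)\ge aIr^2/3-\xi^2/a>2\lambda,\\
\text{(E3)}&\qquad e_C(d')-e_C(d)\ge ahJ^2/8-2\xi^2/a>0 .
\end{align*}
The first line uses $e_C(d)\ge-\sum_{t\in C}u_t^2$ for short intervals, and the second uses $I/3\ge h$. Lemma~\ref{det} now yields both claims, because an integer smaller than $h$ is smaller than $T\delta_T$.

\medskip
\noindent\textbf{Claim 3.} Restrict attention to the event just obtained. Changing $\widehat{\balpha}_j$ cannot add a break, so $\widehat{\balpha}_j$ solves the normal equations on $\widehat R_j$:
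\[
G_{\widehat R_j}(\widehat{\balpha}_j-\balpha_j^*)=s_{\widehat R_j}+\sum_{t\in\widehat R_j\setminus R_j}x_tx_t^\top(\bbeta_t^*-\balpha_j^*).
\]
The sets $\widehat R_j$ and $R_j$ differ by at most two intervals of size less than $h$, and $\widehat R_j\setminus R_j$ lies in the regimes adjacent to $R_j$. So the right side is within $2(1+\Jmax)\nu=O_p(h)$ of $s_{R_j}$. By A3(ii), $h=O([I_j^*]^{1/2})$. Since $R_j$ is nonrandom, (P1) gives $E\|s_{R_j}\|^2=O(I_j^*)$. The right side is therefore $O_p([I_j^*]^{1/2})$. Finally, $|\widehat R_j|\ge I_j^*/2\ge h$ for large $T$, so the smallest eigenvalue of $G_{\widehat R_j}$ is at least $aI_j^*$. The claim follows.
\end{proof}

\subsection*{Appendix C: The case $\gamma=\infty$}

Suppose that $\|w_t\|$ is uniformly bounded, that $c_\delta=1$, and that A2(ii) is replaced by $T\delta_T\ge c_vL(\log L)^4$, where $L=\log T$. For large $T$ and all $n\ge h$, we then have $L(\log n)^4\le16n/c_v$. With $y=K(nL)^{1/2}$, the bound in (P2) is at most $2e^{-cKL}$. Lemma~\ref{prob} follows by the union bound, and the proof of Theorem~\ref{main} is unchanged.

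The extra factor cannot simply be dropped. The example below iterates a construction of $k$ blocks of which any $k-1$ are independent. This device is familiar from counterexamples to limit theorems \citep[see, e.g.,][]{bradley}.

\begin{proposition}
Let $x_t=1$, $\beta_t^*=\mathbf 1\{t>T/2\}$, $T\delta_T=L(\log L)^{1/3}$ and $\lambda=L(\log L)^{2/3}$. There are errors $u_t\in\{-1,1\}$ satisfying A1(i) for which $P(\widehat m\ge2)\to1$ along a subsequence of sample sizes.
\end{proposition}

Here $m^*=1$, and all hypotheses of Theorem~\ref{main} hold with $\gamma=\infty$ if $(2+\gamma)/\gamma$ is read as~1.

\begin{proof}
We build laws $P_k$ on words in $\{-1,1\}^{k!}$ with centered coordinates, under which the all-plus word has probability $\pi_k=2^{-(k-1)!}$. Let $P_1$ be uniform. For $k\ge2$, put $\pi=\pi_{k-1}\le1/2$ and write $P_{k-1}=\pi\Delta+(1-\pi)Q$, where $\Delta$ is the point mass at the all-plus word. Define
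\[
P_k=P_{k-1}^{\otimes k}+\pi^{k-1}(1-\pi)(\Delta-Q)^{\otimes k}.
\]
Expand this into products of $\Delta$ and $Q$. The product $\Delta^{\otimes k}$ has weight $\pi^{k-1}=\pi_k$. A product with $i<k$ factors $\Delta$ has weight at least $\pi^i(1-\pi)^{k-i}-\pi^{k-1}(1-\pi)\ge0$. Summing out any one block removes the second term. Thus $P_k$ is a probability law under which any $k-1$ blocks are independent with law $P_{k-1}$. It differs from $P_{k-1}^{\otimes k}$ by at most $2^k\pi_k$ on every event.

Let $\alpha_k(\tau)$ be the mixing coefficients of $P_k$, so that $\alpha_1=0$. A concatenation of independent words has coefficients no larger than the supremum of theirs: at most one word meets both the past and the future, and we may condition on the others. Hence $\alpha_k(\tau)\le\alpha_{k-1}(\tau)+3\cdot2^k\pi_k$. If $\tau\ge2(k-1)!$, the gap between past and future contains a whole block, and $\alpha_k(\tau)=0$. It follows that, for all $k$,
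\[
\alpha_k(\tau)\le3\sum_{i:\,(i-1)!>\tau/2}2^{i-(i-1)!}\le3\cdot2^{-\tau/4}\sum_{i\ge1}2^{i-(i-1)!/2},
\]
and the last series converges.

Form $\{u_t\}$ by concatenating independent words in stages. Stage $k$ has four batches, each of $k/\pi_k$ words with law $P_k$, and all signs are reversed in the second and fourth batches. Then A1(i) holds. Let $T$ be twice the total length of stages $1,\dots,k$, so that $y_t=u_t$ throughout these stages. We have $L=O((k-1)!)$ and $\log L=O(k\log k)$, whence $\lambda=o(k!)$.

With probability at least $1-4e^{-k}$, the four batches of stage $k$ contain constant words with values $1,-1,1,-1$, respectively. If $\widehat m\le1$, then $\widehat\beta_t$ is constant over the first two batches or over the last two. On one of the four words we therefore have $|y_t-\widehat\beta_t|\ge1$ throughout. Setting $\widehat\beta_t=y_t$ on that word lowers the sum of squares by at least $k!$ and adds at most $2\lambda=o(k!)$ to the penalty. For large $k$ this contradicts optimality.
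\end{proof}

\end{document}
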